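# Minimax risk of matrix denoising between sparsity and low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ unknown real $m$-by-$n$ matrices, $m\le n$, in i.i.d. standard Gaussian noise, knowing only that their ranks sum to at most $r$. For $m=n=1$ this is sparse vector denoising, where soft thresholding is asymptotically minimax. For $N=1$ it is low-rank matrix denoising, where Donoho and Gavish bounded the asymptotic suboptimality of singular value soft thresholding by a factor of $3$.

We solve the problem whenever the rank fraction $r/(Nm)$ tends to $0$, with no other relation among the four parameters. The minimax MSE over all procedures is asymptotic to $r\max(m+n,s_*)$, where $s_*$ solves an explicit equation involving $\log(N/r)$. The minimax MSE of soft thresholding is asymptotic to $r(2m+2n+s_*+mn/s_*)$, and no convex-penalized least squares estimator has a smaller leading term.

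The ratio of the two risks is not monotone in the sparsity. For large square blocks it rises from $3$ to $13/4$, attained at $\log(N/r)\sim(3/4-\log2)n$, and then falls to $1$. The constant $13/4$ is the largest possible limit, at any rank fraction, when $n$ or $N/r$ tends to infinity.

*Key words.* Matrix denoising, minimaxity gap, singular value thresholding, group sparsity, oracle inequality, phase transition.

## 1. Introduction

Suppose we are given noisy matrices
$$Y_b=X_b+Z_b\in\mathbb R^{m\times n},\qquad b=1,\dots,N,$$
where $m\le n$ and all noise entries are independent $\mathcal N(0,1)$. We call $X_b$ a *block* and think of $X=(X_1,\dots,X_N)$ as one block-diagonal matrix. Its rank is assumed small, but we are not told which blocks carry it. For $1\le r\le Nm$, put
$$\mathbf X_r=\Big\{X:\sum_b\operatorname{rank}(X_b)\le r\Big\}.$$

The standard denoiser for this class is nuclear norm penalization,
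$$\hat X_\lambda=\operatorname*{argmin}_X\ \tfrac12\|Y-X\|_F^2+\lambda\sum_b\|X_b\|_* .$$
It replaces each singular value $y$ of each block by $(y-\lambda)_+$. Following Donoho and Gavish [7], we call it singular value soft thresholding (SVST).

Write $R(\hat X,X)=\mathbb E\|\hat X(Y)-X\|_F^2$ for the unnormalized mean squared error (MSE). We compare
$$\mathcal M=\inf_{\lambda\ge0}\sup_{X\in\mathbf X_r}R(\hat X_\lambda,X)\qquad\text{and}\qquad\mathcal M^*=\inf_{\hat X}\sup_{X\in\mathbf X_r}R(\hat X,X),$$
where the second infimum runs over all measurable denoisers. The ratio $\mathcal M/\mathcal M^*$ is the *minimaxity gap*. It is the factor by which the best guarantee for SVST can be improved.

### 1.1. Minimax MSE evaluation

We find the leading terms of both risks as the rank fraction $\rho=r/(Nm)$ tends to $0$. The blocks may be small or large, square or thin, few or exponentially many. The formulas involve only the block dimensions, $r$, and
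$$\ell=\log\max(N/r,1),$$
which measures how hard it is to locate the nonzero blocks.

### 1.2. Motivations

There are three reasons to want these formulas.

#### 1.2.1. Applications

For $m=1$, $\mathbf X_r$ is the class of group-sparse vectors, and SVST is the group lasso with orthogonal design. For general $m$, it describes three-way arrays whose slices have small total rank after a fixed real orthogonal transform along the third mode [15]. Minimax rates are well understood for group sparsity [17] and for one low-rank matrix [22]. A comparison between procedures requires the constants.

#### 1.2.2. Limits on possible improvements

For $N=1$, $m/n\to\beta$ and rank proportional to $m$, Donoho and Gavish [7] evaluated $\mathcal M$ and bounded the limiting gap by
$$2\Big(1+\frac{\sqrt\beta}{1+\beta}\Big)\le3.\tag{1.1}$$
They conjectured that the factor $3$ is attained for square matrices as $\rho\to0$. In the limit of fixed rank, the shrinkers of Shabalin and Nobel [23] and Gavish and Donoho [11] do improve on SVST by the factor (1.1).

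Our formulas give the conjectured limit at $N=1$. They also show that a single matrix is not the worst case for SVST. With many blocks the bound $3$ fails, and the sharp constant is $13/4$.

#### 1.2.3. Parallels in minimax decision theory

The paper [7] draws a detailed analogy between low-rank and sparse denoising, and singles out the gap as the point where the analogy fails. For sparse vectors, both $\mathcal M$ and $\mathcal M^*$ are asymptotic to $2r\log(N/r)$ [8, 14], so the gap is $1$. Donoho, Johnstone and Montanari [10] treat a third case. For $m=1$, with $n\to\infty$ first and $r/N\to0$ afterwards, their formulas give a gap of $2$.

The values $1$, $2$ and $3$ turn out to be boundary values of one function. They arise when $\ell\gg n$ or $\ell\ll n$. We are not aware of an earlier sharp evaluation of $\mathcal M^*$ for $\ell\asymp n$, even when $m=1$; the related problem of selecting the nonzero groups is studied in [2]. In this intermediate range we find a phase transition, and the gap peaks there.

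## 2. Results

Limits are taken along arbitrary sequences of quadruples $(N,m,n,r)$, and $a\sim b$ means $a/b\to1$. The natural unit of risk is
$$D=n+\ell .$$
Since $1/\rho\le ne^\ell\le e^D$, the condition $\rho\to0$ implies $D\to\infty$.

### 2.1. The critical signal strength

For $s\ge\sqrt{mn}$, define
$$t(s)=\frac{(s+m)(s+n)}{s},$$
$$I(s)=\frac12\Big[s-\frac{mn}{s}-n\log\frac{s(s+n)}{n(s+m)}-m\log\frac{s(s+m)}{m(s+n)}\Big].$$
A rank-one block of squared norm $s$ produces a top squared singular value near $t(s)$. Pure noise does the same with probability roughly $e^{-I(s)}$.

The function $I$ increases strictly from $I(\sqrt{mn})=0$ to infinity. We can therefore define $s_*$, $\lambda_*$ and $\kappa$ by
$$I(s_*)=\ell,\qquad\lambda_*^2=t(s_*),\qquad\kappa=\max(m+n,\,s_*).$$

### 2.2. Minimax MSE of soft thresholding

Call a denoiser *nonexpansive* if it is $1$-Lipschitz in Frobenius norm. The minimizer of $\frac12\|Y-X\|_F^2+f(X)$ is nonexpansive for every closed proper convex $f$, which need not be separable or invariant. Let $\mathcal M^{\rm ne}$ be the minimax MSE on $\mathbf X_r$ over nonexpansive denoisers, so that $\mathcal M^*\le\mathcal M^{\rm ne}\le\mathcal M$.

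**Theorem 1 (SVST and all convex penalties).** *If $\rho\to0$, then*
$$\mathcal M\sim\mathcal M^{\rm ne}\sim r(m+n+\lambda_*^2).$$
*This risk is attained asymptotically by SVST with a suitable threshold $\lambda\sim\lambda_*$.*

### 2.3. Global minimax MSE

**Theorem 2 (The minimax MSE over all procedures).** *If $\rho\to0$, then*
$$\mathcal M^*\sim r\max(m+n,\,s_*).$$

There are thus two phases, separated by $\ell=I(m+n)$. Below this point the risk is the number of free parameters, and ignorance of the nonzero blocks costs nothing to first order. Above it, the risk is the energy of the strongest signal that can hide among the empty blocks.

### 2.4. The minimaxity gap

Put $\beta=m/n$ and
$$\Gamma(s)=\frac{2(m+n)+s+mn/s}{\max(m+n,\,s)}.$$

**Theorem 3 (The sharp constant is $13/4$).**

1. *If $\rho\to0$, then $\mathcal M/\mathcal M^*=\Gamma(s_*)+o(1)$.*
2. *On $[\sqrt{mn},m+n]$, $\Gamma$ increases from $2(1+\sqrt\beta/(1+\beta))$ to $3+\beta/(1+\beta)^2$. On $[m+n,\infty)$ it decreases to $1$.*
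3. *If $D\to\infty$, with no condition on $\rho$, then*
$$\limsup\ \mathcal M/\mathcal M^*\le13/4.$$
*The ratio converges to $13/4$ when $m=n\to\infty$ and $\ell/n\to3/4-\log2$.*

For square blocks, $\sigma=s_*/n$ solves $\frac12(\sigma-\sigma^{-1})-\log\sigma=\ell/n$. The table gives some limiting values as $\rho\to0$.

| $\ell/n$ | $s_*/n$ | $\mathcal M^*/(rn)$ | $\mathcal M/(rn)$ | gap |
|---|---|---|---|---|
| 0 | 1 | 2 | 6 | 3 |
| 0.011 | 1.5 | 2 | 6.17 | 3.08 |
| 0.057 | 2 | 2 | 6.5 | 3.25 |
| 0.235 | 3 | 3 | 7.33 | 2.44 |
| 2.647 | 10 | 10 | 14.1 | 1.41 |

For group-sparse vectors ($m=1$, $n\to\infty$, $r/N\to0$), the gap rises from $2$ to $3$ and then falls to $1$. Its peak is at $\ell/n=(1-\log2)/2$.

### 2.5. An oracle inequality

The upper bound in Theorem 2 comes from an inequality valid for every signal. It extends the ideal adaptation inequality of Donoho and Johnstone [9], with $\kappa$ in the role of $2\log N$. Let $x_{b,j}$ denote the singular values of $X_b$.

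**Theorem 4 (Oracle inequality).** *For every $\varepsilon>0$ there is $D_0$ with the following property. If $D\ge D_0$, there is a denoiser, acting on each block separately, such that for all $X$,*
$$R(\hat X,X)\le(1+\varepsilon)\sum_{b,j}\min(x_{b,j}^2,\kappa)+\varepsilon r.$$

**Corollary 1 (Unknown rank; approximately low rank).**

1. *For every $\varepsilon>0$ there is $\rho_0>0$ such that, for each $(N,m,n)$, a single denoiser has maximal risk at most $(1+\varepsilon)r\kappa$ on $\mathbf X_r$ for all $1\le r\le\rho_0Nm$.*
2. *Let $0<p\le2$. If $D\to\infty$ and $s_*\ge m+n$, the minimax MSE over the ball $\{\sum x_{b,j}^p\le rs_*^{p/2}\}$ is asymptotic to $rs_*$.*

### 2.6. Outline of this paper

Section 3 collects facts about one noisy block. Section 4 shows that noise can imitate spikes weaker than $s_*$, which drives the lower bounds. Theorem 1 is proved in Section 5 and Theorem 4 in Section 6. Section 7 proves the remaining results.

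## 3. Preliminaries

### 3.1. Notation and scaling

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. When a single block is under discussion, we drop the index $b$. Throughout, $\varepsilon\in(0,1]$ is fixed. The positive constants $c,C$ may depend on $\varepsilon$ and on other fixed tolerances, but not on $N,m,n,r$ or $X$. To prove a limit we may pass to subsequences along which bounded ratios, such as $m/D$, converge.

**Lemma 1.** *We have $\sqrt{mn}+2\ell\le s_*\le8D$, $D/2\le\kappa\le8D$ and $0\le t'\le1$. For $\sqrt{mn}\le s\le12D$,*
$$I(s+\varepsilon D)-I(s)\ge cD,\qquad\sqrt{t(s+\varepsilon D)}-\sqrt{t(s)}\ge c\sqrt D.$$

*Proof.* Differentiation gives
$$t'(s)=1-\frac{mn}{s^2},\qquad I'(s)=\frac{(s^2-mn)^2}{2s^2(s+m)(s+n)}.$$
For $s\ge\sqrt{mn}+h$ it follows that
$$\frac h{h+n}\le t'(s)\le1,\qquad\frac12\Big(\frac h{h+2n}\Big)^2\le I'(s)\le\frac12 .$$
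The upper bound on $I'$ gives $s_*\ge\sqrt{mn}+2\ell$. The lower bound with $h=2n$ gives $s_*\le3n+8\ell$. These imply the bounds on $\kappa$. For the last two claims, take $h=\varepsilon D/2$ and note that $t\le CD$ on the range in question. ∎

### 3.2. The largest singular value of the noise

The function $I$ is the right-tail large deviation rate of the top Wishart eigenvalue [18], expressed in the variable $s$. We need a tail bound that holds in all dimensions. The standard Gaussian comparison for $\|Z\|$ [6] provides one when it is applied to exponential moments.

**Lemma 2.** *For all $m\le n$ and $s\ge\sqrt{mn}$, $\ \mathbb P(\|Z\|^2\ge t(s))\le e^{-I(s)}$.*

*Proof.* Let $g_0\in\mathbb R$, $g_1\in\mathbb R^m$ and $g_2\in\mathbb R^n$ be standard Gaussian, independent of each other and of $Z$. Consider the processes $u^\top Zv+g_0$ and $g_1^\top u+g_2^\top v$, indexed by unit vectors $u,v$. They have equal variances. Their covariances differ by $(1-u^\top\tilde u)(1-v^\top\tilde v)\ge0$. By Slepian's lemma, for $\theta\ge0$,
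$$e^{\theta^2/2}\,\mathbb Ee^{\theta\|Z\|}\le\mathbb Ee^{\theta|g_1|}\,\mathbb Ee^{\theta|g_2|}.$$
Using $|g_i|\le w_i/2+|g_i|^2/(2w_i)$ with $w_i>\theta$, we get
$$\log\mathbb P(\|Z\|\ge y)\le-\theta y+\frac\theta2(w_1+w_2-\theta)-\frac m2\log\Big(1-\frac\theta{w_1}\Big)-\frac n2\log\Big(1-\frac\theta{w_2}\Big).$$
Choose
$$y=\sqrt{t(s)},\qquad\theta=\frac{s-mn/s}y,\qquad w_1=\frac{s+m}y,\qquad w_2=\frac{s+n}y.$$
Then $w_1+w_2-\theta=y$, and the right side equals $-I(s)$. ∎

We also record that for any event $A$ with $\mathbb P(A)\le e^{-h}$, $h\ge0$,
$$\mathbb E\big[\|Z\|_F^2;A\big]\le(2mn+4h+4)e^{-h}.\tag{3.1}$$
Indeed, with $a=2mn+4h$, we have $\mathbb E(\|Z\|_F^2-a)_+\le4\,\mathbb Ee^{(\|Z\|_F^2-a)/4}\le4e^{-h}$.

### 3.3. One spike

Define
$$J(s)=n\log\frac{s+m}s+m\log\frac{s+n}s-\frac{mn}s.$$
Then $J(\infty)=0$, and direct calculation gives
$$J'(s)=-\frac{mn}s\,\frac{t'(s)}{t(s)}\le0,\qquad2I(s)=s-n\log\frac{s+n}n-m\log\frac{s+m}m+J(s).\tag{3.2}$$

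**Lemma 3.** *Let $D\to\infty$ and $\sqrt{mn}+\varepsilon D\le s\le12D$. Let $Y=\sqrt s\,e_1e_1^\top+Z$, and put $\tilde s=s+\delta D$ for a fixed $\delta\in(0,1]$. Then*
$$\|Y\|^2=t(s)+o_P(D),\qquad-\log\det\big(\mathrm{Id}-YY^\top/t(\tilde s)\big)=J(\tilde s)+o_P(D).$$

*Proof.* By Lemma 1, the first claim keeps the eigenvalues of $YY^\top/t(\tilde s)$ below $1-c$ with probability tending to $1$.

Suppose that $m/D$ has a positive limit. The first claim is then the known location of a supercritical outlier [1, Section 3.1]. The empirical spectrum of $YY^\top$ is asymptotically the Marčenko–Pastur law $F$ with ratio $m/n$ and mean $n$. For $z$ to the right of its support,
$$S(z)=m\int\frac{\xi}{z-\xi}\,dF(\xi)$$
is the solution of $zS=(m+S)(n+S)$ that vanishes at infinity. Thus $S(t(s))=mn/s$. The function $-m\int\log(1-\xi/z)\,dF(\xi)$ has derivative $-S(z)/z$ and vanishes at infinity. By (3.2) it equals $J(\tilde s)$ at $z=t(\tilde s)$. This proves the second claim.

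Suppose instead that $m/D\to0$. Write $Z=(g,Z_0)$, where $g$ is the first column. Then
$$YY^\top=(\sqrt se_1+g)(\sqrt se_1+g)^\top+Z_0Z_0^\top .$$
Here $|g|=o_P(\sqrt D)$ and $\|Z_0Z_0^\top-n\,\mathrm{Id}\|=O_P(\sqrt{mn})=o_P(D)$ [6]. Hence $\|Y\|^2=s+n+o_P(D)=t(s)+o_P(D)$. In the second claim, both the log determinant and $J(\tilde s)$ are $O_P(m)=o_P(D)$. ∎

### 3.4. Spreading the rank evenly

For the lower bounds we arrange the blocks in disjoint *groups*. Each group has $K$ blocks and a rank budget $k$, and the budgets sum to $r$.

- If $r\le N$, take $r$ groups with $K=\lfloor N/r\rfloor$ and $k=1$. Leftover blocks carry no signal.
- If $r>N$, take $N$ groups with $K=1$ and $k\in\{\lfloor r/N\rfloor,\lceil r/N\rceil\}$.

In both cases
$$K\ge e^\ell/2,\qquad k\le2\rho Km,\qquad k\le\rho m+1.\tag{3.3}$$
There are at most two types of group, so limits proved for one group hold uniformly over groups.

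## 4. Noise imitates spikes below the critical strength

Let $\mathbb P_0$ be the law of a pure noise block. Let $\mathbb P_s$ be the law of $\sqrt s\,uv^\top+Z$, where $u$ and $v$ are independent uniform unit vectors. The likelihood ratio is
$$L(Y)=e^{-s/2}\,\mathbb E_{u,v}\,e^{\sqrt s\,u^\top Yv}.$$
Spherical integrals of this kind are analyzed in [12, 20]. We need only an upper bound, but we need it for all shapes.

**Lemma 4.** *Let $D\to\infty$, $\sqrt{mn}+\varepsilon D\le s\le12D$ and $\delta\in(0,1]$. Then*
$$\mathbb P_s\big(L\le e^{I(s)+\delta D}\big)\to1.$$

*Proof.* Let $g\sim\mathcal N(0,\mathrm{Id}_n/(s+n))$ and $a\in\mathbb R^n$. Since $\mathbb E_ve^{h\,a^\top v}$ is nondecreasing in $h\ge0$,
$$\mathbb P(|g|\ge1)\,\mathbb E_ve^{a^\top v}\le\mathbb Ee^{a^\top g}=e^{|a|^2/(2(s+n))}.$$
Integrating the $\chi^2_n$ density over $[s+n,s+n+1]$ and using Stirling's formula gives
$$\mathbb P(|g|\ge1)\ge cD^{-1}(1+s/n)^{n/2}e^{-s/2}.$$
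With $T=YY^\top$ and $\theta=s/(2(s+n))$, we obtain
$$L\le CD\,(1+s/n)^{-n/2}\,\mathbb E_ue^{\theta u^\top Tu}.$$

For $q>0$ we have $e^{-\theta q}\le(m/(2e\theta q))^{m/2}$. For positive definite $A$ we have $\mathbb E_u(u^\top Au)^{-m/2}=(\det A)^{-1/2}$. Taking $q=u^\top(z\,\mathrm{Id}-T)u$ with $z>\|T\|$ therefore gives
$$\mathbb E_ue^{\theta u^\top Tu}\le e^{\theta z}\Big(\frac m{2e\theta z}\Big)^{m/2}\det(\mathrm{Id}-T/z)^{-1/2}.$$

Take $z=t(s+\delta D)$, so that $s+m\le2\theta z\le s+m+\delta D$. Under $\mathbb P_s$ the spectrum of $T$ has the same law as in Lemma 3. In particular $z>\|T\|$ with probability tending to $1$. Since $J$ is nonincreasing,
$$2\log L\le s-n\log\frac{s+n}n-m\log\frac{s+m}m+J(s)+\delta D+o_P(D).$$
By (3.2), the right side is $2I(s)+\delta D+o_P(D)$. ∎

Define the *residual singular values* $\zeta_j$ of a group as those of $K$ independent standard Gaussian matrices, one of size $(m-k)\times(n-k)$ and the others of size $m\times n$.

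**Lemma 5.** *Let $\rho\to0$, and let $\nu$ be the number of residual singular values of a group that are at least $\lambda_*-\varepsilon\sqrt D$. Then $\nu/k\to\infty$ in probability.*

*Proof.* First suppose that $\ell/D\to\alpha>0$, so that $k=1$. Fix $0<\eta\le\min(\alpha/2,\varepsilon^2/4)$ and put $s=s_*-\eta D$. By Lemma 1, eventually
$$s\ge\sqrt{mn}+\eta D,\qquad\sqrt{t(s)}\ge\lambda_*-\tfrac\varepsilon2\sqrt D,\qquad I(s)\le\ell-2\delta D$$
for some fixed $\delta\in(0,1]$. Let $A=\{\|Y\|\ge\lambda_*-\varepsilon\sqrt D\}$. Lemmas 3 and 4 give
$$\mathbb P_0(A)\ge e^{-I(s)-\delta D}\,\mathbb P_s\big(A,\ L\le e^{I(s)+\delta D}\big)\ge(1-o(1))e^{-\ell+\delta D}.$$
By (3.3), $\nu$ dominates a binomial variable whose mean $(K-1)\mathbb P_0(A)$ tends to infinity.

Now suppose that $\ell/D\to0$. Then $n\sim D$, and Lemma 1 gives $s_*=\sqrt{mn}+o(D)$. Hence $\lambda_*=\sqrt m+\sqrt n+o(\sqrt n)$. If $K\ge2$, consider the $K-1$ matrices of full size. If $K=1$, consider the single smaller matrix, for which $k/m\to0$.

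In each matrix considered, with probability tending to $1$, at least $cm$ singular values exceed $\lambda_*-\varepsilon\sqrt D$. This follows from the Marčenko–Pastur law if $m/n$ has a positive limit. If $m/n\to0$, it holds because all singular values are $\sqrt n(1+o_P(1))$. By Markov's inequality, at least half of these matrices have the property with probability tending to $1$. Then $\nu\ge cKm$, while $Km/k\ge1/(2\rho)\to\infty$. ∎

## 5. Minimax MSE of soft thresholding

Let
$$\Delta=\max\Big\{\sum_bk_b(m+n-k_b):\ k_b\in\{0,\dots,m\},\ \sum_bk_b=r\Big\}$$
be the dimension of $\mathbf X_r$. By (3.3),
$$r(m+n-\rho m-1)\le\Delta\le r(m+n).\tag{5.1}$$
The upper bound for SVST is the subdifferential argument of Oymak and Hassibi [21].

**Lemma 6.** *For all $\lambda\ge0$, with $Z$ a single noise block,*
$$\sup_{\mathbf X_r}R(\hat X_\lambda,X)\le\Delta+r\lambda^2+(Nm-r)\,\mathbb E(\|Z\|-\lambda)_+^2.$$

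*Proof.* Consider one block of rank at most $k$, rotated to diagonal form. Let $W$ be the lower right $(m-k)\times(n-k)$ corner of $Z$, with its singular values clipped at $\lambda$. The matrix $Q=\lambda\,\mathrm{Id}_k\oplus W$ satisfies $\hat X_\lambda(X+Q)=X$. By nonexpansiveness, the loss is at most $\|Z-Q\|_F^2$. The mean of this is at most
$$k(m+n-k)+k\lambda^2+(m-k)\,\mathbb E(\|Z\|-\lambda)_+^2 .$$
Choose $\operatorname{rank}(X_b)\le k_b\le m$ with $\sum k_b=r$, and sum over the blocks. ∎

For the lower bound we send the signal to infinity, as in [7]. A nonexpansive rule must then shrink the signal by at least as much as it shrinks any noise singular value. Celentano and Montanari [3] study related limitations of convex penalties in regression.

*Proof of Theorem 1.* Take $\lambda^2=t(s_*+\varepsilon D)\le\lambda_*^2+\varepsilon D$. Lemmas 1 and 2, together with (3.1), give
$$\mathbb E(\|Z\|-\lambda)_+^2\le CD^2e^{-\ell-cD}.$$
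Since $Nm\le rDe^\ell$, Lemma 6 bounds the maximal risk by $r(m+n+\lambda_*^2+\varepsilon D)+o(r)$. As $\lambda_*^2\ge\kappa\ge D/2$, letting $\varepsilon\to0$ slowly proves the upper bound.

Now let $\hat X$ be nonexpansive. Average it over the compact group generated by block permutations and by left and right orthogonal transformations of each block. The average is nonexpansive and equivariant, and by convexity its maximal risk is no larger. We may thus assume that $\hat X$ is equivariant.

Equivariance under sign changes forces $\hat X$ to map diagonal blocks to diagonal blocks. So if $Y_b=U_b\operatorname{diag}(y_b)V_b^\top$ are singular value decompositions, then
$$\hat X_b=U_b\operatorname{diag}(y_b-q_b)V_b^\top$$
for some $q=q(y)\in\mathbb R^{Nm}$. Let $\pi$ be a permutation of the $Nm$ indices that maps blocks to blocks. Nonexpansiveness at the pair $y,\pi y$ reads $|(y-\pi y)-(q-\pi q)|\le|y-\pi y|$, and implies
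$$\langle y-\pi y,\ q-\pi q\rangle\ge0.\tag{5.2}$$
If $z$ collects the diagonals of the matrices $U_b^\top Z_bV_b$, the loss equals
$$\|Z\|_F^2-|z|^2+|z-q|^2.\tag{5.3}$$

Let $X^0$ have $k$ distinct positive diagonal entries, in decreasing order, in the first block of each group, and zeros elsewhere. Call their positions *signal indices*. Fix $Z$, take $X=\mu X^0$, and let $\mu\to\infty$. At a signal index $i$, $z_i$ tends to the corresponding diagonal noise entry $Z_{ii}$.

At any other index $j$, we have $y_j=O(1)$. The singular vector equations then show that both singular vectors have components $O(1/\mu)$ in the signal coordinates. Hence $z_j=y_j+O(1/\mu)$. Passing to the limit in the remaining coordinates of those equations shows that, within a group, these $y_j$ tend to the residual singular values $\zeta_j$. In leftover blocks, $z$ is exactly the vector of noise singular values. It follows that $\|Z\|_F^2-|z|^2$ has a limit, with mean
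$$\sum_{\rm groups}k(m+n-k-1)=r(m+n)-o(rD).\tag{5.4}$$

If the lower limit of (5.3) is finite, choose a sequence $\mu\to\infty$ that attains it and along which $q$ converges. Call the limit $q$ again. Let $i$ be a signal index and $j$ a nonsignal index in the same group. There is an involution $\pi$, mapping blocks to blocks, that exchanges $i$ and $j$ and moves no other signal index. Within a block, use a transposition. Between blocks we have $k=1$, and a suitable exchange of the two blocks works. Dividing (5.2) by $\mu$ and passing to the limit gives $q_i\ge q_j$.

In each group, therefore, either $q_i\ge\lambda_*-2\varepsilon\sqrt D$ at all signal indices, or $q_j<\lambda_*-2\varepsilon\sqrt D$ at all other indices. The group's contribution to the limit of $|z-q|^2$ is at least
$$\min\Big\{\sum_{i\le k}\big(\lambda_*-2\varepsilon\sqrt D-|Z_{ii}|\big)_+^2,\ \ \nu\varepsilon^2D\Big\}.$$
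The first entry is at most $CkD$. By Lemma 5 it is the smaller one with probability tending to $1$. The mean of the minimum is thus at least $k[(\lambda_*-2\varepsilon\sqrt D)_+^2-o(D)]$.

Fatou's lemma and (5.4) now give
$$\mathcal M^{\rm ne}\ge r\big[m+n+(\lambda_*-2\varepsilon\sqrt D)_+^2-o(D)\big].$$
Let $\varepsilon\to0$. ∎

## 6. An oracle inequality

Even when $\rho$ is small, some blocks may have rank comparable to $m$, so fixed-rank asymptotics do not suffice. We first denoise one block at a given rank. We then adapt to the rank, and finally discard blocks that look like noise.

### 6.1. Averaging over projections

We use the exponential weights of Leung and Barron [16]; see [4] for another low-rank application. For one block and $0\le k\le m$, consider the law on rank-$k$ orthogonal projections $P$ of $\mathbb R^m$ whose density with respect to the uniform law is proportional to $\exp(\|PY\|_F^2/4)$. Write $\langle\cdot\rangle$ for its expectation, and set
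$$\hat X^{(k)}=\langle P\rangle Y .$$

**Lemma 7.** *For a block $X$ with singular values $x_1\ge\dots\ge x_m$,*
$$R(\hat X^{(k)},X)\le\sum_{j>k}x_j^2+k(m+n-k)+10k\sqrt m\log(4m).$$

*Proof.* Put $V=\langle\|PY\|_F^2\rangle-\|\langle P\rangle Y\|_F^2$. Then
$$\operatorname{div}\hat X^{(k)}=kn+V/2,\qquad\|Y-\hat X^{(k)}\|_F^2=\langle\|Y-PY\|_F^2\rangle-V.$$
The estimator is smooth, and its derivatives grow polynomially. Stein's identity therefore gives
$$R(\hat X^{(k)},X)=\mathbb E\sum_{j>k}y_j^2+4\,\mathbb E\langle H\rangle+2kn-mn,\tag{6.1}$$
where $4H(P)=\sum_{j\le k}y_j^2-\|PY\|_F^2$.

Take $X$ diagonal. Projecting the rows of $Y$ on the span of its first $k$ rows gives an approximation of rank $k$. This span is independent of the remaining rows. By the Eckart–Young theorem,
$$\mathbb E\sum_{j>k}y_j^2\le\sum_{j>k}x_j^2+(m-k)(n-k).\tag{6.2}$$

It remains to bound $\langle H\rangle$, which vanishes if $k\in\{0,m\}$. Otherwise put $p=\min(k,m-k)$ and $d=k(m-k)$. Let $E$ be a top $k$-dimensional eigenspace of $T=YY^\top$. Describe the range of $P$ by its principal angles $\theta_1,\dots,\theta_p$ with $E$ and by the associated orthonormal frames $a_j\in E$ and $b_j\in E^\perp$. With $\xi_j=\sin^2\theta_j$,
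$$4H=\sum_{j\le p}(a_j^\top Ta_j-b_j^\top Tb_j)\,\xi_j .$$
This is linear in $\xi$, with nonnegative coefficients.

Under the uniform law the frames can be taken independent of $\xi$. By [13], the ordered vector $\xi\in[0,1]^p$ has density proportional to
$$w(\xi)\prod_j(1-\xi_j)^{-1/2},\qquad w(\xi)=\prod_j\xi_j^{(m-2p-1)/2}\prod_{i<j}|\xi_i-\xi_j|.$$
Fix the frames, and define
$$F(\tau)=\int e^{-\tau H}w(\xi)\prod_j(1-\xi_j)^{-1/2}\,d\xi,\qquad F_0(\tau)=\int e^{-\tau H}w(\xi)\,d\xi .$$
The measure $w(\xi)\,d\xi$ is homogeneous of degree $d/2$. Hence, for $0<\tau\le1$,
$$F_0(\tau)\le\tau^{-d/2}F_0(1)\le\tau^{-d/2}F(1).$$

To compare in the other direction, substitute $\phi(\xi_j)$ for each variable in $F_0$, where
$$\phi(\xi)=\Big(1-\frac1m\Big)\xi+\frac1m\big(1-\sqrt{1-\xi}\big).$$
This increasing bijection of $[0,1]$ satisfies
$$\phi(\xi)\le\xi,\qquad\phi'(\xi)\ge1-\frac1m,\qquad\phi'(\xi)\ge\frac{(1-\xi)^{-1/2}}{2m}.$$
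The substitution does not increase $H$. It multiplies $w$ by at least $(1-1/m)^{d/2}\ge2^{-p}$; when $m=2p$, use $\phi(\xi)\le\xi$ for the factors with negative exponent. Including the Jacobian, we find $F_0(\tau)\ge(4m)^{-p}F(\tau)$.

Thus $F(\tau)\le(4m)^p\tau^{-d/2}F(1)$. Integrate over the frames and apply Jensen's inequality:
$$(1-\tau)\langle H\rangle\le\log\langle e^{(1-\tau)H}\rangle\le\frac d2\log\frac1\tau+p\log(4m).$$
With $1/\tau=1+m^{-1/2}$ this gives
$$4\langle H\rangle\le2k(m-k)+10k\sqrt m\log(4m).$$
Insert this and (6.2) in (6.1). ∎

### 6.2. Adapting to the rank

The next lemma combines sample cloning [19] with exponential weighting. It applies to one block or to all blocks together.

**Lemma 8.** *Let $\hat X_j$ be finitely many denoisers, let $\pi_j>0$ satisfy $\sum\pi_j\le1$, and let $\delta>0$. There is a denoiser $\tilde X$ such that, for all $X$,*
$$R(\tilde X,X)\le\min_j\Big\{(1+\delta)\,R\Big(\hat X_j,\frac X{\sqrt{1+\delta}}\Big)+4\Big(1+\frac1\delta\Big)\log\frac1{\pi_j}\Big\}.$$

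*Proof.* Draw an independent standard Gaussian array $G$. The arrays $Y^{(1)}=Y+\sqrt\delta\,G$ and $Y^{(2)}=Y-G/\sqrt\delta$ are independent, with noise variances $1+\delta$ and $v=1+1/\delta$. Put
$$A_j=\sqrt{1+\delta}\,\hat X_j\big(Y^{(1)}/\sqrt{1+\delta}\big).$$
Average the $A_j$ with weights proportional to $\pi_j\exp(-\|Y^{(2)}-A_j\|_F^2/(4v))$. By [5, Theorem 1], the conditional risk given $Y^{(1)}$ is at most $\min_j\{\|A_j-X\|_F^2+4v\log(1/\pi_j)\}$. Take expectations. Averaging the estimator over $G$ removes the randomization and does not increase the risk. ∎

Apply Lemma 8 to the denoisers $\hat X^{(k)}$, with $\pi_k=2^{-k-1}$ and $\delta=D^{-1/2}$. Project the result on the Frobenius ball of radius $2D$ around $Y$, and call it $\check X$.

The projection can increase the loss only if $\|Z\|_F>2D$, which has probability at most $e^{-D^2/2}$. Moreover, $\|\check X-X\|_F\le2D+\|Z\|_F$ always. Using (3.1), for large $D$ and every block $X$ we obtain
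$$R(\check X,X)\le\sum_j\min\big(x_j^2,\ m+n+C\sqrt D\log D\big)+7\sqrt D,\tag{6.3}$$
$$\mathbb E\big[\|\check X-X\|_F^2;A\big]\le C(D^2+h)e^{-h}\qquad\text{if }\mathbb P(A)\le e^{-h},\ h\ge0.\tag{6.4}$$

### 6.3. Screening the blocks

*Proof of Theorem 4.* Put $\lambda_i=\sqrt{t(s_*+i\varepsilon D)}$ for $i=1,\dots,4$. By Lemma 1,
$$c\sqrt D\le\lambda_{i+1}-\lambda_i\le\sqrt{\varepsilon D}.$$
Let $\psi$ equal $0$ below $\lambda_2$, equal $1$ above $\lambda_3$, and be linear in between. On each block use
$$\hat X=\psi(\|Y\|)\,\check X .$$
By convexity, the loss is at most
$$\psi(\|Y\|)\,\|\check X-X\|_F^2+\big(1-\psi(\|Y\|)\big)\|X\|_F^2 .$$
Put $B=\sum_j\min(x_j^2,\kappa+4\varepsilon D)$. By (6.3), $R(\check X,X)\le B+7\sqrt D$ for large $D$. We distinguish three cases. All error terms are uniform in $X$ as $D\to\infty$.

*Weak blocks: $x_1\le\lambda_2-\lambda_1$.* Here $\|X\|_F^2=B$. Also, $\psi(\|Y\|)>0$ requires $\|Z\|>\lambda_1$, which has probability at most $e^{-\ell-cD}$ by Lemmas 1 and 2. By (6.4), the risk is at most $B+CD^2e^{-\ell-cD}$.

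*Intermediate blocks: $x_1>\lambda_2-\lambda_1$ and $x_1^2\le s_*+4\varepsilon D$.* Here $\|X\|_F^2=B\ge cD$. Put $\bar\psi=\psi(\mathbb E\|Y\|)$. By Gaussian concentration, $|\psi(\|Y\|)-\bar\psi|\le CD^{-1/4}$ outside an event of probability at most $2e^{-\sqrt D/2}$. Using (6.4) on that event, we bound the risk by
$$(\bar\psi+o(1))(B+7\sqrt D)+(1-\bar\psi+o(1))B+o(1)=(1+o(1))B.$$

*Strong blocks: $x_1^2>s_*+4\varepsilon D$.* For diagonal $X$, the function $\mathbb E\|X+Z\|$ is convex and even in each $x_j$. It is therefore nondecreasing in each $x_j\ge0$. Comparison with the single spike of Lemma 3 gives $\mathbb E\|Y\|\ge\lambda_4-o(\sqrt D)$. Jensen's inequality gives $\mathbb E\|Y\|\ge x_1$.

Use the first bound if $x_1\le2\lambda_3$ and the second otherwise. In both cases $\mathbb E\|Y\|-\lambda_3\ge cx_1$. By concentration,
$$\|X\|_F^2\,\mathbb P(\|Y\|<\lambda_3)\le mx_1^2e^{-cx_1^2}=o(1).$$
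Since $B\ge4\varepsilon D$, the risk is again at most $(1+o(1))B$.

Now sum over the blocks, using $Ne^{-\ell}\le r$ and $\kappa+4\varepsilon D\le(1+8\varepsilon)\kappa$. The total risk is at most
$$(1+8\varepsilon+o(1))\sum_{b,j}\min(x_{b,j}^2,\kappa)+o(r).$$
Replacing $\varepsilon$ by $\varepsilon/9$ completes the proof. ∎

## 7. Global minimax MSE and the minimaxity gap

Each phase has its own lower bound. The first is a block version of the parameter count in [7, Theorem 9].

**Lemma 9.** *For all $N,m,n,r$, we have $\mathcal M^*\ge\Delta$.*

*Proof.* The class $\mathbf X_r$ is a cone. By scaling and sufficiency, $\mathcal M^*$ equals $j$ times the minimax MSE based on $j$ independent copies of $Y$, for every $j$. The signals with prescribed block ranks $k_b$ form a smooth manifold of dimension $\sum k_b(m+n-k_b)$. Take ranks that attain $\Delta$, and a local chart whose differential at the origin is an isometry. This is a smooth parametric model with identity Fisher information at the origin. As $j\to\infty$, the local asymptotic minimax theorem [24, Theorem 8.11] bounds the rescaled risk below by $\mathbb E\chi^2_\Delta=\Delta$. ∎

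The second uses a classical prior from sparse estimation, with one spike hidden in each group [14].

**Lemma 10.** *Let $D\to\infty$, and suppose that $s=s_*-\varepsilon D\ge\sqrt{mn}+\varepsilon D$. Consider the signals with exactly $r$ nonzero blocks, each of rank one and squared norm $s$. The minimax MSE over these signals is at least $(1-o(1))rs$.*

*Proof.* By Lemma 1, $\ell\ge I(s)+2\delta D$ for some fixed $\delta\in(0,1]$. In particular $r<N$. Independently in each of the $r$ groups, choose one block uniformly and place $\sqrt s\,uv^\top$ in it, with $u,v$ as in Section 4.

Consider one group, and condition on the first block being chosen. Put $\Lambda=e^{I(s)+\delta D}$, so that $\Lambda/K\to0$ by (3.3). Let $\bar L=L\,\mathbf 1\{L\le\Lambda\}$. By Lemma 4,
$$\mathbb E_0\bar L=\mathbb P_s(L\le\Lambda)\to1,\qquad\mathbb E_0\bar L^2\le\Lambda .$$
Chebyshev's inequality shows that $\sum_{b=2}^KL(Y_b)\ge K/2$ with probability tending to $1$. The posterior probability of the first block therefore satisfies
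$$p_1=\frac{L(Y_1)}{\sum_{b\le K}L(Y_b)}\le\frac{2\Lambda}K$$
with probability tending to $1$. The posterior mean of that block has norm at most $p_1\sqrt s$. So the Bayes risk of the group is at least $s\,\mathbb E(1-p_1)^2=(1-o(1))s$. Bayes risks add over the independent groups. ∎

*Proof of Theorem 2.* Theorem 4 gives $\mathcal M^*\le(1+o(1))r\kappa$. Lemma 9 and (5.1) give $\mathcal M^*\ge r(m+n)-o(rD)$.

If $s_*\le m+n+2\varepsilon D$, this lower bound is at least $r(\kappa-2\varepsilon D)-o(rD)$. Otherwise Lemma 10 applies, and gives $\mathcal M^*\ge(1-o(1))r(\kappa-\varepsilon D)$. Since $\kappa\ge D/2$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3.* Part 1 follows from Theorems 1 and 2. For part 2, note that $s+mn/s$ increases for $s\ge\sqrt{mn}$, and that
$$\Gamma(s)=1+\frac{2(m+n)}s+\frac{mn}{s^2}\qquad\text{for }s\ge m+n .$$
In particular $\Gamma\le3+\beta/(1+\beta)^2\le13/4$. This proves the bound in part 3 when $\rho\to0$. For $m=n$ we have $I(2n)=(3/4-\log2)n$. The sequences named in part 3 thus have $\rho\to0$ and $s_*/n\to2$, and their ratio tends to $13/4$.

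It remains to treat sequences with $\rho$ bounded away from $0$. Then $\ell$ is bounded, so $n\to\infty$. Put $a=\sqrt m+\sqrt n$ and $\lambda=(1-\rho)a$. Since $\mathbb E\|Z\|\le a$ and $\operatorname{Var}\|Z\|\le1$ [6],
$$\mathbb E(\|Z\|-\lambda)_+^2\le(\rho a+1)^2 .$$
Lemma 6, the inequality $a^2\le2(m+n)$ and (5.1) give
$$\mathcal M\le\Delta+r(1-\rho)a^2+O(r\sqrt n)\le3\Delta+O(r\sqrt n).$$
As $\mathcal M^*\ge\Delta\ge r(n-1)$, the upper limit of the ratio is at most $3$. ∎

*Proof of Corollary 1.* For part 1, take the denoisers of Theorem 4 with tolerance $\delta=\varepsilon/8$, one for each $r\le\rho_0Nm$. They exist for small $\rho_0$, because $D\ge\log(1/\rho_0)$. Combine them by Lemma 8 with $\pi_r=2^{-r}$. The resulting risk on $\mathbf X_r$ is at most $(1+\delta)^2r\kappa+Cr$. This is at most $(1+\varepsilon)r\kappa$ if $\rho_0$ is small enough.

In part 2 we have $\kappa=s_*$. The upper bound follows from Theorem 4 and the inequality $\min(x^2,s_*)\le x^ps_*^{1-p/2}$. For the lower bound, note that $s_*-\sqrt{mn}\ge s_*/2\ge D/4$. Lemma 10 therefore applies for every $\varepsilon\le1/8$, and its signals lie in the ball. ∎

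## 8. Discussion

The proofs explain why the gap differs between sparse vectors and low-rank matrices.

- *A sum against a maximum.* Per unit of rank, a convex penalty pays $m+n$ in variance. It also pays $\lambda_*^2=m+n+s_*+mn/s_*$ in squared bias, because it must shrink strong signals by as much as it shrinks the noise. A minimax rule pays either $m+n$ for a signal it detects or $s_*$ for one it misses. For sparse vectors $s_*$ dominates every other term, and the gap closes. The gap is widest when the two costs are equal.

- *Two least-favorable configurations.* Infinitely strong signals are asymptotically least favorable for SVST throughout. For the global problem, our least-favorable signals are infinitely strong when $\ell<I(m+n)$, and lie just below the detection limit when $\ell>I(m+n)$.

Two questions remain. Our minimax denoiser is defined through integrals over Grassmannians, and we have not studied its computational cost. It would be useful to know whether the shrinker of [11], set to zero below a threshold near $\lambda_*$, is also asymptotically minimax on all of $\mathbf X_r$. Also, $13/4$ is an asymptotic constant, and we have not determined the supremum of $\mathcal M/\mathcal M^*$ over finite problem sizes.
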